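# A SHORT PROOF OF THE OPTIMALITY OF RANDOM RATES IN ANISOTROPIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Hoffmann and Lepski showed that, in Gaussian white noise, testing for significant variables leads to an optimal observable normalization of the $L_2$-risk. We give a short self-contained proof of their theorem, for their procedure and with explicit constants. The upper bound comes from one pathwise inequality, and the lower bound from one prior. The constant in the original statement needs two corrections, as we show by an example. The uncorrected bounds hold once the improved rates are multiplied by a constant.

*AMS subject classifications.* 62G07, 62G10, 62G15.
*Key words and phrases.* Random normalizing factors, minimax lower bounds, confidence balls, anisotropic smoothness.

**1. Introduction.** A function of many variables can be estimated more accurately when some of the variables are irrelevant. An adaptive estimator exploits this, but does not report how much it has gained. Lepski [12] therefore proposed to divide the loss by a statistic and to ask how small that statistic can be while the risk stays bounded.

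Hoffmann and Lepski [6] answered this question for an anisotropic Sobolev class observed in white noise of level $\varepsilon$. Let $\beta$ be the effective smoothness of the class, and $\beta(\mathbf i)$ that of the functions depending only on a set $\mathbf i$ of variables. On such functions, the best normalization available with probability $1-\alpha_\varepsilon$ has order

$$
\max\Big\{\varepsilon^{2\beta(\mathbf i)/(2\beta(\mathbf i)+1)},\ \big(\varepsilon^4\ln(1/\alpha_\varepsilon)\big)^{\beta/(4\beta+1)}\Big\}, \tag{1}
$$

and one procedure attains it for all $\mathbf i$.

The upper bound in [6] divides the parameter set into three zones, slices one of them into level sets, and imports a risk bound and a moderate deviation estimate. The lower bound has one case for each term of (1). The first is quoted from [12], and the second uses coordinatewise likelihood ratios and a truncation argument. A further reduction leads from one set of variables to several. We replace these steps by two arguments.

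(i) The test statistic estimates the unknown part of the loss. Hence the loss of every accepted estimator is bounded, up to a negligible term, by a function of a *central* chi-square variable. No partition of the parameter set and no estimate of the power of the test is needed, and all sets of variables are treated together. A tangent line then gives the constant of [6].

(ii) Random signs, placed both on the coordinates that are estimated and on those that are tested, produce both terms of (1) at once. Under this prior a small normalization remains likely, while the posterior variance remains large.

The only probabilistic results we use without proof are the central limit theorem and the moment bound $E|\chi^2_\nu-\nu|^p=O(\nu^{p/2})$.

Section 2 contains the definitions and a discussion of related work. The procedure and the theorem are given in Section 3, and the proof in Section 4. The Appendix shows why the original constant has to be corrected.

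**2. Random normalizing factors.**

2.1. *Formal definitions.* The following notions come from [6, 12]. Let $\Sigma$ be a parameter set with minimax rate $\varphi=\varphi_\varepsilon$. Let $\Sigma(\mathbf i)$, $\mathbf i\in\mathcal F$, be finitely many subsets of $\Sigma$, and let $\alpha_\varepsilon\in(0,1)$. A *random normalizing factor* (RNF) is a statistic $\rho=\rho_\varepsilon$ with values in $(0,\varphi]$. The risk of an estimator $\tilde\theta$ and the *characteristic* of $\rho$ are

$$
R_\varepsilon(\tilde\theta,\rho)=\sup_{\theta\in\Sigma}E_\theta\{\rho^{-p}\|\tilde\theta-\theta\|^p\},
$$

$$
x_\varepsilon(\rho,\mathbf i)=\inf\Big\{x\in(0,\varphi]:\ \inf_{\theta\in\Sigma(\mathbf i)}P_\theta\{\rho\le x\}\ge1-\alpha_\varepsilon\Big\}.
$$

Since distribution functions are right-continuous, the infimum over $x$ is positive and attained.

DEFINITION 1. An RNF $\rho^*$ is *$\alpha$-optimal* with respect to $\{\Sigma(\mathbf i),\ \mathbf i\in\mathcal F\}$, and an estimator $\theta^*$ is *$\alpha$-adaptive*, if:

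(i) $\limsup_{\varepsilon\to0}R_\varepsilon(\theta^*,\rho^*)<\infty$;

(ii) $\inf_{\tilde\theta}R_\varepsilon(\tilde\theta,\rho)\to\infty$ for every RNF $\rho$ such that $x_\varepsilon(\rho,\mathbf i)/x_\varepsilon(\rho^*,\mathbf i)\to0$ for some $\mathbf i\in\mathcal F$.

2.2. *Links to confidence sets and earlier work.* Yodé [15] applied these definitions to density estimation. The work closest to ours concerns $L_2$ confidence balls: see Juditsky and Lambert-Lacroix [9], Baraud [2], Cai and Low [5], Robins and van der Vaart [14] and Bull and Nickl [4]. There the radius is governed by an estimation rate and a testing rate.

The lower bounds in [2, 5, 14] treat these two rates separately, with fixed error probabilities, and they do not directly give (1). The usual test derived from a ball has level $\alpha_\varepsilon$ *plus* the probability of noncoverage. A bound on a $p$th moment need not make the latter comparable to $\alpha_\varepsilon$, so this reduction loses the logarithm in (1). For the testing problem itself with small errors, see Kim [10].

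Several of our ingredients are borrowed.

1. Estimating the loss in order to obtain a radius goes back to Li [13] and to Beran and Dümbgen [3]. We absorb the cross term by a quadratic inequality as in [14], Proposition 2.1. Baraud [2] also controls all accepted models simultaneously.
2. The chi-square Laplace transform is bounded as in Laurent and Massart [11], and Lemma 2 below uses an explicit form of Cramér's tilting.
3. Sign priors are the tool of Assouad [1] in estimation and of Ingster [8] in testing, and we use the second moment calculation of [8]. Restricting the risk to the event that $\rho$ is small is taken from [6]. The recent preprint [7] combines such an event with a Gaussian posterior in another model.

What we add is the prior with two amplitudes, the tangent line derivation of the constant, and the resulting short proof.

**3. The anisotropic white noise model.** Let $d\ge2$ and $\mathbf N=\{0,1,\dots\}$. As in [6], we work with the coefficients in a tensor product basis, so the observations are

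$$
Y_{\mathbf k}=\theta_{\mathbf k}+\varepsilon\xi_{\mathbf k},\qquad \mathbf k\in\mathbf N^d,
$$

with independent standard Gaussian $\xi_{\mathbf k}$. The norm is that of $\ell^2$. For given $\beta_1,\dots,\beta_d,L>0$,

$$
\Sigma=\Big\{\theta:\ \sum_{\mathbf k}\theta_{\mathbf k}^2\Big(1+\sum_{j=1}^dk_j^{2\beta_j}\Big)\le L^2\Big\}. \tag{2}
$$

For $K\subset\mathbf N^d$, the sequence $\theta_K$ equals $\theta$ on $K$ and zero elsewhere. We define $Y_K$ and $\xi_K$ in the same way.

A *direction* is a nonempty subset $\mathbf i$ of $\mathbf d=\{1,\dots,d\}$. Put

$$
\mathbf N^{\mathbf i}=\{\mathbf k\in\mathbf N^d:\ k_j=0\text{ for }j\notin\mathbf i\},\qquad 
\Sigma(\mathbf i)=\{\theta\in\Sigma:\ \theta=\theta_{\mathbf N^{\mathbf i}}\}.
$$

We fix a nonempty family $\mathcal F$ of directions different from $\mathbf d$.

3.1. *Construction of the procedure.* The constants and rates are those of [6]:

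$$
\frac1{\beta(\mathbf i)}=\sum_{j\in\mathbf i}\frac1{\beta_j},\qquad 
C(\mathbf i)=\prod_{j\in\mathbf i}\beta_j^{1/(2\beta_j)},\qquad 
\varphi_{\mathbf i}=\varepsilon^{2\beta(\mathbf i)/(2\beta(\mathbf i)+1)},
$$

$$
Z_1^2(\mathbf i)=\frac{2\beta(\mathbf i)+1}{2\beta(\mathbf i)}\Big(2L^2C(\mathbf i)^{2\beta(\mathbf i)}\Big)^{1/(2\beta(\mathbf i)+1)}.
$$

For $\mathbf i=\mathbf d$ we write $\beta$, $C$, $\varphi$ and $Z_1$. Further,

$$
\lambda^2=2(4L^2C^{2\beta})^{1/(4\beta+1)},\qquad Z_2^2=\frac{4\beta+1}{8\beta}\,\lambda^2,
$$

$$
\ell=\ln(1/\alpha_\varepsilon),\qquad \tau=(\varepsilon^4\ell)^{\beta/(4\beta+1)},\qquad r_{\mathbf i}=\max\{\varphi_{\mathbf i},\tau\}.
$$

Define $m_{\mathbf i}$, $m_*$ and $n$ by the balance equations

$$
\varepsilon^2C(\mathbf i)\,m_{\mathbf i}^{1/(2\beta(\mathbf i))}=\frac{2L^2}{m_{\mathbf i}},\qquad 
n=Cm_*^{1/(2\beta)},\qquad 
\varepsilon^2\sqrt{n\ell}=\frac{4L^2}{m_*}. \tag{3}
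$$

Solving them gives

$$
\Big(2+\frac1{\beta(\mathbf i)}\Big)\frac{L^2}{m_{\mathbf i}}=Z_1^2(\mathbf i)\varphi_{\mathbf i}^2,\qquad 
2\varepsilon^2\sqrt{n\ell}=\frac{8L^2}{m_*}=\lambda^2\tau^2. \tag{4}
$$

With $D(m)=\{\mathbf k:\ k_j^{2\beta_j}\le\beta_jm\text{ for all }j\}$, set

$$
I_{\mathbf i}=D(m_{\mathbf i})\cap\mathbf N^{\mathbf i},\qquad 
J_{\mathbf i}=D(m_*)\setminus\mathbf N^{\mathbf i},\qquad 
T_{\mathbf i}=\sum_{\mathbf k\in J_{\mathbf i}}(Y_{\mathbf k}^2-\varepsilon^2).
$$

A direction $\mathbf i\in\mathcal F$ is *accepted* if $T_{\mathbf i}\le\lambda^2r_{\mathbf i}^2$. Let $\mathbf i^*$ minimize $r_{\mathbf i}$ among the accepted directions, ties being broken by any measurable rule. The procedure is

$$
(\theta^*,\rho^*)=\begin{cases}(Y_{I_{\mathbf i^*}},\,r_{\mathbf i^*}),&\text{if some direction is accepted},\\ (Y_{I_{\mathbf d}},\,\varphi),&\text{otherwise}.\end{cases}
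$$

The sets $I_{\mathbf i}$, $J_{\mathbf i}$ and $I_{\mathbf d}$ are called $I_\varepsilon$, $J_\varepsilon$ and $Q_\varepsilon$ in [6]. The exponents of the cutoffs there are to be read as products, for example $-(1/\beta_j)\cdot\beta/(2\beta+1)$. By (4), this reading produces the stated constants.

3.2. *Main result.* For $\alpha\in(0,1)$, put

$$
A_{\mathbf i}=\lambda^2+Z_1^2(\mathbf i)+Z_2^2,\qquad 
S_{\mathbf i}(\alpha)=\sup_{u\ge0}\,(A_{\mathbf i}+\lambda^2u)^{p/2}\alpha^{u^2}.
$$

THEOREM 1. *Let $p\ge2$, $a>0$ and $\alpha_0<1$. Assume that $\varepsilon^a\le\alpha_\varepsilon\le\alpha_0$ for small $\varepsilon$, and put $\bar\alpha=\limsup_{\varepsilon\to0}\alpha_\varepsilon$.*

(a) *The RNF $\rho^*$ is $\alpha$-optimal with respect to $\{\Sigma(\mathbf i),\ \mathbf i\in\mathcal F\}$, and $\theta^*$ is $\alpha$-adaptive.*

(b) *The risk satisfies*

$$
\limsup_{\varepsilon\to0}R_\varepsilon(\theta^*,\rho^*)\le
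\begin{cases}Z_1^p+\sum_{\mathbf i\in\mathcal F}S_{\mathbf i}(\bar\alpha),&\bar\alpha>0,\\[2pt] \max\big\{Z_1^p,\ \max_{\mathbf i\in\mathcal F}A_{\mathbf i}^{p/2}\big\},&\bar\alpha=0.\end{cases} \tag{5}
$$

(c) *For every constant $\kappa\ge1$, the RNF $\rho^{(\kappa)}=\min\{\kappa\rho^*,\varphi\}$ is also $\alpha$-optimal. If $\kappa$ is large enough, then $\limsup_{\varepsilon\to0}R_\varepsilon(\theta^*,\rho^{(\kappa)})\le Z_1^p$.*

REMARK 1. Theorem 1 of [6] is the case $\mathcal F=\{\mathbf i\}$, and Theorem 2 of [6] is the case where $\mathcal F$ contains all directions other than $\mathbf d$. Both assume $\alpha_0=1/20$. Write $M^*(\mathbf i)$ for the right side of (5) when $\mathcal F=\{\mathbf i\}$. For general $\mathcal F$, that side is at most $\sum_{\mathbf i}M^*(\mathbf i)$, and it equals $\max_{\mathbf i}M^*(\mathbf i)$ when $\bar\alpha=0$. These are the bounds (28) and (29) of [6].

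REMARK 2. The constant $M^*(\mathbf i)$ printed in [6] differs from ours in two places. It uses $\liminf\alpha_\varepsilon$ instead of $\limsup\alpha_\varepsilon$, and it is just $Z_1^p$ when this limit is zero. Each of these makes the printed bound false in general; see the Appendix. The two constants coincide when $\alpha_\varepsilon$ has a positive limit. Every printed constant is at least $Z_1^p$, so by (c) all the printed bounds hold for the optimal factor $\rho^{(\kappa)}$ with $\kappa$ large.

**4. Proofs.** Throughout, $\kappa\ge1$ is fixed and $\varepsilon$ is small enough. We have $\ln(1/\alpha_0)\le\ell\le a\ln(1/\varepsilon)$. Hence $m_{\mathbf i}$, $m_*$, $n$, $r_{\mathbf i}/\varepsilon$ and, for $\mathbf i\in\mathcal F$, $\varphi/r_{\mathbf i}$ all grow at least like positive powers of $1/\varepsilon$. In particular, $\rho^*=\rho^{(1)}$ is an RNF, and $\rho^{(\kappa)}=\kappa r_{\mathbf i^*}$ when some direction is accepted.

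The set $D(m)\cap\mathbf N^{\mathbf i}$ has $\prod_{j\in\mathbf i}\big(1+\lfloor(\beta_jm)^{1/(2\beta_j)}\rfloor\big)$ elements. By (3), there is therefore $\gamma>0$ such that

$$
\varepsilon^2|I_{\mathbf i}|\sim\frac{2L^2}{m_{\mathbf i}}\quad\text{for all }\mathbf i,\qquad 
|J_{\mathbf i}|=n\big(1+O(\varepsilon^\gamma)\big)\quad\text{for }\mathbf i\ne\mathbf d. \tag{6}
$$

We write $o_*(1)$ for any random variable $\Delta$, possibly depending on $\theta$, such that $\sup_{\theta\in\Sigma}E_\theta|\Delta|^p\to0$. This property is preserved by finite sums and by $\Delta\mapsto|\Delta|^{1/2}$.

LEMMA 1. *For every direction $\mathbf i$, every $m>0$ and every $\theta\in\Sigma$,*

$$
\|\theta_{\mathbf N^{\mathbf i}\setminus D(m)}\|^2\le\frac{L^2}{m\min_{j\in\mathbf i}\beta_j}\le\frac{L^2}{m\beta(\mathbf i)}. \tag{7}
$$

*Moreover, there are constants $0<z_{\mathbf i}\le Z_1(\mathbf i)$, with $z_{\mathbf d}<Z_1$, such that*

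$$
\|Y_{I_{\mathbf i}}-\theta_{\mathbf N^{\mathbf i}}\|^2\le\big(z_{\mathbf i}^2+o_*(1)\big)\varphi_{\mathbf i}^2. \tag{8}
$$

PROOF. If $\mathbf k\in\mathbf N^{\mathbf i}\setminus D(m)$, then $k_j^{2\beta_j}>\beta_jm$ for some $j\in\mathbf i$. So (7) follows from (2). By (6), (7) and the chi-square moment bound, the left side of (8) is

$$
\varepsilon^2\|\xi_{I_{\mathbf i}}\|^2+\|\theta_{\mathbf N^{\mathbf i}\setminus D(m_{\mathbf i})}\|^2\le\Big(2+\frac1{\min_{j\in\mathbf i}\beta_j}+o_*(1)\Big)\frac{L^2}{m_{\mathbf i}}.
$$

Now use (4). The inequality $z_{\mathbf d}<Z_1$ is strict because $\min_j\beta_j>\beta$ when $d\ge2$. $\square$

LEMMA 2. *For $\mathbf i\in\mathcal F$, we have $x_\varepsilon(\rho^{(\kappa)},\mathbf i)\le\kappa r_{\mathbf i}$.*

PROOF. It suffices to show that $\mathbf i$ is rejected with probability at most $\alpha_\varepsilon$ when $\theta\in\Sigma(\mathbf i)$. Put $\nu=|J_{\mathbf i}|$ and $u=2\sqrt{n\ell}/\nu$. Since $\theta$ vanishes on $J_{\mathbf i}$, (4) bounds this probability by $P\{\chi_\nu^2>(1+u)\nu\}$. If $f_\nu$ is the $\chi^2_\nu$ density, a change of scale gives

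$$
P\{\chi_\nu^2>(1+u)\nu\}=\int_\nu^\infty(1+u)^{\nu/2}e^{-uy/2}f_\nu(y)\,dy
\le e^{-\nu u^2/4+\nu u^3/6}\,P\{\chi^2_\nu>\nu\}.
$$

Here we used $y\ge\nu$ and $\ln(1+u)\le u-u^2/2+u^3/3$. By (6), $\nu u^2/4=\ell+o(1)$ and $\nu u^3\to0$. By the central limit theorem, the right side equals $\alpha_\varepsilon(1/2+o(1))$, which is at most $\alpha_\varepsilon$. $\square$

4.1. *Upper bound.* Fix $\mathbf i\in\mathcal F$ and $\theta\in\Sigma$, and write $I$, $J$, $r$ for $I_{\mathbf i}$, $J_{\mathbf i}$, $r_{\mathbf i}$. Put

$$
\zeta=\frac{\|Y_I-\theta\|}{r},\qquad 
U_{\mathbf i}=\frac{\varepsilon^2(|J|-\|\xi_J\|^2)}{\lambda^2r^2},\qquad 
\eta=\frac{\langle\theta_J,\xi_J\rangle}{\|\theta_J\|}.
$$

The variable $\eta$ is standard Gaussian, except that we set $\eta=0$ if $\theta_J=0$. By orthogonality,

$$
r^2\zeta^2=\|Y_I-\theta_{\mathbf N^{\mathbf i}}\|^2+\|\theta_J\|^2+\|\theta_{\mathbf N^d\setminus(\mathbf N^{\mathbf i}\cup D(m_*))}\|^2.
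$$

The first term is bounded by (8). By (7) and (4), the last term is at most $L^2/(\beta m_*)\le Z_2^2r^2$. For the middle term, expanding the squares in $T_{\mathbf i}$ gives

$$
\|\theta_J\|^2=T_{\mathbf i}+\lambda^2r^2U_{\mathbf i}-2\varepsilon\eta\|\theta_J\|. \tag{9}
$$

Since $\|\theta_J\|\le r\zeta$, acceptance of $\mathbf i$ implies

$$
\zeta^2\le A_{\mathbf i}+\lambda^2U_{\mathbf i}+o_*(1)+\frac{2\varepsilon|\eta|}{r}\,\zeta .
$$

If $\zeta^2\le v+w\zeta$ with $w\ge0$, then $\zeta\le\sqrt{v_+}+w$. Also $\varepsilon|\eta|/r=o_*(1)$. Apply this to each accepted direction, and use (8) with $\mathbf i=\mathbf d$ if there is none. For every outcome we obtain

$$
\frac{\|\theta^*-\theta\|}{\rho^{(\kappa)}}\le\max\Big\{z_{\mathbf d},\ \frac1\kappa\max_{\mathbf i\in\mathcal F}\,(A_{\mathbf i}+\lambda^2U_{\mathbf i})_+^{1/2}\Big\}+o_*(1). \tag{10}
$$

The maximum on the right does not involve $\theta$, and it remains to take its $p$th moment.

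By (4), $\varepsilon^2/(\lambda^2r^2)\le1/(2\sqrt{n\ell})$, so $E|U_{\mathbf i}|^p=O(\ell^{-p/2})$. If $\bar\alpha=0$, then $U_{\mathbf i}=o_*(1)$, and (10) gives the second line of (5).

In general, take $\alpha\in(0,1)$ with $\alpha\ge\bar\alpha$, and put $b=\ln(1/\alpha)$. For $s\ge0$ we have $Ee^{s(1-\xi_{\mathbf k}^2)}=e^s(1+2s)^{-1/2}\le e^{s^2}$. Hence, for fixed $s\ge0$,

$$
Ee^{sU_{\mathbf i}}\le\exp\Big\{\frac{s^2|J|}{4n\ell}\Big\}\le e^{s^2/(4b)}+o(1). \tag{11}
$$

The function $g(u)=\frac p2\ln(A_{\mathbf i}+\lambda^2u)$ is concave, and $g'(0)>0$. Thus $g(u)-bu^2$ attains its maximum $\ln S_{\mathbf i}(\alpha)$ at a point $u_0>0$, where $g'(u_0)=2bu_0$. Bounding $g$ by its tangent at $u_0$ gives

$$
(A_{\mathbf i}+\lambda^2u)_+^{p/2}\le S_{\mathbf i}(\alpha)\exp\{2bu_0u-bu_0^2\},\qquad u\in\mathbb R.
$$

Put $u=U_{\mathbf i}$ and use (11) with $s=2bu_0$. The expectation of the right side is then at most $S_{\mathbf i}(\alpha)+o(1)$. In (10), apply Minkowski's inequality and bound the $p$th power of the maximum by the sum of the $p$th powers. This yields

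$$
\limsup_{\varepsilon\to0}R_\varepsilon(\theta^*,\rho^{(\kappa)})\le z_{\mathbf d}^p+\kappa^{-p}\sum_{\mathbf i\in\mathcal F}S_{\mathbf i}(\alpha). \tag{12}
$$

So condition (i) of Definition 1 holds for every $\kappa$. Taking $\kappa=1$ and $\alpha=\bar\alpha>0$ gives the first line of (5). Since $z_{\mathbf d}<Z_1$, taking $\kappa$ large gives the bound in (c).

4.2. *Lower bound.* Keep $\mathbf i$, $I$, $J$ and $r$ as above. We show that there is $c_0>0$ such that, for all small $\varepsilon$, every RNF $\rho$ and every estimator $\tilde\theta$ satisfy

$$
R_\varepsilon(\tilde\theta,\rho)^{2/p}\ge c_0\,\frac{r^2}{x_\varepsilon(\rho,\mathbf i)^2}. \tag{13}
$$

If $x_\varepsilon(\rho,\mathbf i)/x_\varepsilon(\rho^{(\kappa)},\mathbf i)\to0$, the right side tends to infinity by Lemma 2. Thus (13) gives condition (ii) of Definition 1 for every $\kappa\ge1$.

Choose $c>0$ with $7c\sum_j\beta_j\le1$ and $2c<1-\alpha_0^{1/4}$. Let $\theta_{\mathbf k}=\pm\varepsilon t_{\mathbf k}$, with independent fair signs, where $t_{\mathbf k}\ge0$ and

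$$
t_{\mathbf k}^2=c\ \text{ on }I,\qquad t_{\mathbf k}^2=c\sqrt{\ell/|J|}\ \text{ on }J,\qquad t_{\mathbf k}=0\ \text{ elsewhere}.
$$

For small $\varepsilon$, all the $t_{\mathbf k}^2$ are at most $c$. The norms of $\theta_I$ and $\theta_J$ are not random, and by (3) and (6),

$$
\|\theta_I\|^2\sim\frac{2cL^2}{m_{\mathbf i}},\qquad\|\theta_J\|^2\sim\frac{4cL^2}{m_*}.
$$

By (4), $\|\theta\|^2\ge c_1r^2$ for a constant $c_1>0$. On $D(m)$ the weights in (2) are at most $1+m\sum_j\beta_j$, so the sum in (2) is at most $(6c\sum_j\beta_j+o(1))L^2$. Hence $\theta\in\Sigma$ and $\theta_I\in\Sigma(\mathbf i)$ for every choice of signs.

Let $P$ be the joint law of $(\theta,Y)$, with expectation $E$, and let $B=\{\rho\le x_\varepsilon(\rho,\mathbf i)\}$. Let $Q$ be the law of $\theta_I+\varepsilon\xi$. It is a mixture of laws with parameters in $\Sigma(\mathbf i)$, so $Q(B^c)\le\alpha_\varepsilon$.

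Both $Q$ and the law of $Y$ under $P$ are product measures, and they differ only on $J$. The density $\Lambda$ of the latter with respect to $Q$ satisfies

$$
\Lambda=\prod_{\mathbf k\in J}e^{-t_{\mathbf k}^2/2}\cosh(t_{\mathbf k}Y_{\mathbf k}/\varepsilon),\qquad 
E_Q\Lambda^2=\prod_{\mathbf k\in J}\cosh(t_{\mathbf k}^2)\le e^{c^2\ell/2}\le\alpha_\varepsilon^{-1/2},
$$

because $\cosh y\le e^{y^2/2}$. By the Cauchy–Schwarz inequality,

$$
P(B^c)=E_Q\{\Lambda 1_{B^c}\}\le\alpha_\varepsilon^{1/4}\le\alpha_0^{1/4}. \tag{14}
$$

By Bayes' formula, $E(\theta_{\mathbf k}\mid Y)=\varepsilon t_{\mathbf k}\tanh(t_{\mathbf k}Y_{\mathbf k}/\varepsilon)$. Since $|\tanh y|\le|y|$,

$$
\operatorname{Var}(\theta_{\mathbf k}\mid Y)\ge\varepsilon^2t_{\mathbf k}^2\big(1-(t_{\mathbf k}Y_{\mathbf k}/\varepsilon)^2\big),\qquad\text{where}\quad 
E(t_{\mathbf k}Y_{\mathbf k}/\varepsilon)^2=t_{\mathbf k}^2(1+t_{\mathbf k}^2)\le2c.
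$$

Both $\tilde\theta$ and $B$ are determined by $Y$. Jensen's inequality and conditioning on $Y$ therefore give

$$
x_\varepsilon(\rho,\mathbf i)^2\,R_\varepsilon(\tilde\theta,\rho)^{2/p}
\ge E\{\|\tilde\theta-\theta\|^21_B\}
\ge\sum_{\mathbf k}E\{\operatorname{Var}(\theta_{\mathbf k}\mid Y)1_B\}
\ge\|\theta\|^2\big(P(B)-2c\big).
$$

By (14), this proves (13) with $c_0=c_1(1-\alpha_0^{1/4}-2c)$. Theorem 1 follows. $\square$

## APPENDIX

We justify the two corrections described in Remark 2. Take $d=2$, $\beta_1=\beta_2=L=1$, $\alpha_\varepsilon\le1/20$ and any $\mathcal F$. Then $\lambda=2^{5/6}>Z_1=2^{3/4}$. Both directions $\{1\}$ and $\{2\}$ have $r_{\mathbf i}=\tau=\varepsilon^{2/3}\ell^{1/6}$, and they share the constants $A=A_{\mathbf i}$ and $S=S_{\mathbf i}$.

Fix $x>0$, and let the only nonzero coordinate of $\theta$ be $\theta_{(1,1)}=\lambda\tau\sqrt x$. For small $\varepsilon$, we have $\theta\in\Sigma$, and $(1,1)\in J_{\mathbf i}$ for both directions. If any direction is accepted, then $\theta^*_{(1,1)}=0$ and $\rho^*=\tau$. By (9), for $\mathbf i\in\mathcal F$,

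$$
R_\varepsilon(\theta^*,\rho^*)\ge(\lambda^2x)^{p/2}P_\theta\{U_{\mathbf i}\ge x-1+o_*(1)\}. \tag{15}
$$

**A.1. The constant for a vanishing level.** Suppose that $\alpha_\varepsilon\to0$. Then $U_{\mathbf i}=o_*(1)$, so for $x<1$ the probability in (15) tends to one. Letting $x\uparrow1$ gives

$$
\liminf_{\varepsilon\to0} R_\varepsilon(\theta^*,\rho^*)\ge\lambda^p>Z_1^p .
$$

Thus the second line of (5) cannot be replaced by $Z_1^p$.

**A.2. The upper limit of the level.** Fix $x$ with $\lambda^2x>A$, and let $\alpha_\varepsilon=1/20$ whenever $1/\varepsilon$ is an integer. Along this sequence, $U_{\mathbf i}$ converges in law to $\mathcal N(0,1/(2\ln20))$. The probability in (15) therefore tends to a number $q>0$ that does not depend on $p$.

Since $\lambda^2x>A>Z_1^2$, we can choose $p$ with $q(\lambda^2x)^{p/2}>2(Z_1^p+A^{p/2})$. As $\alpha\to0$, we have $S(\alpha)\to A^{p/2}$. Hence, for some $\alpha\in(0,1/20)$,

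$$
q(\lambda^2x)^{p/2}>2\big(Z_1^p+S(\alpha)\big).
$$

Put $\alpha_\varepsilon=\alpha$ for all other $\varepsilon$. Then $\liminf\alpha_\varepsilon=\alpha$, while $\limsup R_\varepsilon(\theta^*,\rho^*)>2(Z_1^p+S(\alpha))$. So the bounds (26) and (28) of [6] fail when they are stated with the lower limit.
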